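\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,hyperref}
\usepackage[boxruled,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\sen}{\mathrm{sen}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\polylog}{\mathrm{polylog}}
\newcommand{\kzC}{\textsc{$(k,z)$-Clustering}}

\title{\bf Coresets for Euclidean $(k,z)$-Clustering:\\ The Exact Exponential Dependence on $z$}
\author{Claude}
\date{Autonomous unpublished manuscript}

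\begin{document}
\maketitle

\begin{abstract}
An $\eps$-coreset for \kzC{} is a weighted point set that reproduces, up to a factor $1\pm\eps$, the sum of the $z$-th powers of the distances from a dataset in $\R^d$ to any $k$ centers. Huang and Vishnoi (2020) constructed coresets of size $\tilde O(2^{2z}\eps^{-4}k^2)$ and proved a lower bound of $\Omega(2^{z/20}k)$. The dependence on $k$ and $\eps$ has since been settled, up to logarithms, for each fixed $z$. We determine the base of the exponential in $z$.

For $2\le k\le z^{z/2}$ and $\eps\le 1/800$, the optimal size is $\eps^{-2}k\,\Lambda(k^{1/z})^z$, up to factors $2^{o(z)}$ and $\polylog(1/\eps)$. Here $\Lambda$ is defined by an explicit quadratic recursion. For fixed $\eps$ and $k=2^{o(z)}$, both $2^{2z}$ and $2^{z/20}$ are thereby replaced by $2^{z/2+o(z)}$. When $\log z\ll\log k\ll z$ we also find the next term: the optimal size is $2^{z/2}\exp\big((2.9458\ldots+o(1))\,z^{1/3}\ln^{2/3}k\big)$, where the constant comes from the first zero of the Airy function. The upper bound is attained in polynomial time by importance sampling with new sensitivity estimates. The lower bound allows coreset points anywhere in the space.
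\end{abstract}

\tableofcontents

\section{Introduction}

This paper asks how the size of a coreset for Euclidean \kzC{} must grow with the power $z$. Throughout, $z\ge2$ is a real parameter and is not treated as a constant.

\paragraph{\kzC{} in $\R^d$.}
Let $\calC$ be the family of nonempty sets of at most $k$ points of $\R^d$, and let $d(x,C)$ be the Euclidean distance from $x$ to the nearest point of $C$. A finite set $P$ with positive weights $w$ pays
\[
\cost_z(P,C):=\sum_{x\in P}w(x)\,d^z(x,C)
\]
for $C\in\calC$, and the task is to minimize this cost. An input dataset $X$ has $n$ points of weight one. As $z$ grows, the objective moves from $k$-means towards $k$-center.

\paragraph{Coresets.}
A coreset can stand in for the dataset whenever a center set has to be evaluated.

\begin{definition}[\bf Coreset~\cite{LS10,FL11}]\label{def:coreset}
A set $S\subseteq\R^d$ with nonnegative weights is an $\eps$-coreset of $P$ if $\cost_z(S,C)\in(1\pm\eps)\cost_z(P,C)$ for all $C\in\calC$.
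\end{definition}

The main theorem of Huang and Vishnoi~\cite{HV20} gives coresets of size $\tilde O(\min\{\eps^{-2z-2}k,\ 2^{2z}\eps^{-4}k^2\})$. The same paper shows that $\Omega(2^{z/20}k)$ points can be necessary. Later work~\cite{CSS21,CLSS22,CLSSS22,HLW24,HHLX26} proved that, for fixed $z$, the optimal size is $\tilde\Theta_z(\min\{\eps^{-z-2}k,\ \eps^{-2}k^{(2z+2)/(z+2)}\})$. So no polynomial saving in $k$ or $1/\eps$ remains for fixed $z$.

The gap in $z$, however, is exponential. The later upper bounds carry factors $2^{O(z\log z)}$ or $2^{O(z)}$ with unspecified constants, and the later lower bounds are stated for fixed $z$. For given $k$ and $\eps$, the bounds of~\cite{HV20} place the base of the exponential between $2^{1/20}\approx1.035$ and $4$.

\subsection{Our contributions}

The base turns out to depend on $k^{1/z}$, through a function $\Lambda:[1,\infty)\to[\sqrt2,\infty)$ given in Definition~\ref{def:lambda}. It satisfies $\Lambda(1)=\sqrt2$, and $\Lambda(K)=K+\sqrt2$ for $K\ge1.8$. We write
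\[
\Gamma_z(q):=\Lambda(q^{1/z})^z,\qquad \beta:=\max_{K\ge1}\Lambda(K)/K .
\]
We prove that $1.78<\beta<2$. A numerical evaluation, which no proof uses, gives $\beta\approx1.9$.

In our results, $O(\cdot)$ and $\Omega(\cdot)$ hide absolute constants. The notation $\tilde O(\cdot)$ also hides a polynomial in $z$, $\log(k/\eps)$ and $\log\log(1/\delta)$, where $\delta$ is the failure probability.

\begin{table}[t]
\centering\small
\caption{Size bounds for Euclidean coresets. A subscript $z$ hides a function of $z$. Our lower bounds assume $k\ge2$ and $\eps\le1/800$.}
\begin{tabular}{lll}
\toprule
& Reference & Size\\
\midrule
Upper bounds & \cite{HV20} & $\tilde O(\min\{\eps^{-2z-2}k,\ 2^{2z}\eps^{-4}k^2\})$, stated for constant $z$\\
& \cite{CLSS22} & $2^{O(z\log z)}\,\tilde O(\eps^{-2}k\min\{\eps^{-z},k\})$\\
& \cite{HLW24} & $2^{O(z)}\,\tilde O(\eps^{-2}k^{(2z+2)/(z+2)})$\\
& This paper & $\tilde O(\eps^{-2}k\,\Gamma_z(64kz^2))$, which is at most $\tilde O(\beta^z\eps^{-2}k^2)$\\
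\midrule
Lower bounds & \cite{HV20} & $\Omega(2^{z/20}k)$\\
& \cite{CLSS22} & $\Omega_z(\eps^{-2}k)$\\
& \cite{HLW24,HHLX26} & $\tilde\Omega_z(\min\{\eps^{-z-2}k,\ \eps^{-2}k^{(2z+2)/(z+2)}\})$\\
& This paper & $\Omega(z^{-1}2^{z/2}\eps^{-2}k)$\\
& This paper & $\Omega(z^{-3}\eps^{-2}k\,\Gamma_z(\lfloor k/(4z)\rfloor))$ for $4z\le k\le z^{z/2}$\\
\bottomrule
\end{tabular}
\end{table}

\begin{theorem}[\bf Informal, see Theorem~\ref{thm:main}]\label{thm:informal}
For all $k\ge1$, $z\ge2$ and $\eps\in(0,1/2)$, a randomized polynomial-time algorithm computes an $\eps$-coreset $S\subseteq X$ of size $\tilde O(\eps^{-2}k\,\Gamma_z(64kz^2))$. This is at most $\tilde O(\beta^z\eps^{-2}k^2)$.
\end{theorem}

The same function appears in the lower bound.

\begin{theorem}[\bf Size lower bound]\label{thm:lower}
Let $z\ge2$, $k\ge2$ and $0<\eps\le1/800$. Let $b$ be a positive integer with $b\le\max\{1,k/(4z)\}$ and $b\le z^{z/2}$. There is a Euclidean dataset all of whose $\eps$-coresets have size
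\[
\Omega\big(z^{-1}\eps^{-2}k\,\Lambda(b^{1/z})^{z-4}\big).
\]
This is $\Omega(z^{-3}\eps^{-2}k\,\Gamma_z(b))$, and for $b=1$ it is $\Omega(z^{-1}2^{z/2}\eps^{-2}k)$.
\end{theorem}

Let $s^*=s^*(k,z,\eps)$ be the least $s$ such that every dataset, in every dimension, has an $\eps$-coreset with at most $s$ points. Let $-\omega=-2.3381\ldots$ be the largest zero of the Airy function $\mathrm{Ai}$.

\begin{corollary}[\bf The optimal size]\label{cor:size}
As $z\to\infty$, uniformly over $2\le k\le z^{z/2}$ and $0<\eps\le1/800$,
\[
2^{-o(z)}\ \le\ \frac{s^*(k,z,\eps)}{\eps^{-2}k\,\Gamma_z(k)}\ \le\ 2^{o(z)}\polylog(1/\eps).
\]
For fixed $\eps\le1/800$ and $k$ in this range, the following hold.
\begin{enumerate}
\item If $\log k=o(z)$, then $s^*=2^{z/2+o(z)}$.
\item If moreover $\log z=o(\log k)$, then $s^*=2^{z/2}\exp\big((2^{1/3}\omega+o(1))\,z^{1/3}\ln^{2/3}k\big)$.
\item The least $c$ such that $s^*\le c^{z+o(z)}k^2$ throughout the range is $c=\beta$.
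\end{enumerate}
\end{corollary}

Item~3 gives the best possible replacement for the factor $2^{2z}$ of~\cite{HV20} when the factor $k^2$ is kept. Item~2 shows that, although the base is $\sqrt2$ for every fixed $k\ge2$, no bound of the form $2^{z/2}\poly(k,z,1/\eps)$ is true.

\paragraph{Scope.}
The bound of~\cite{HLW24} saves a factor $k^{2/(z+2)}$ over $k^2$. This factor is at most $z$ in the range of Corollary~\ref{cor:size}. For $k>z^{z/2}$ our upper bound still holds, but we do not claim that it is optimal. In particular, for fixed $z$ and large $k$ one should keep the smaller of our coreset and those of~\cite{CLSS22,HLW24}. The term $o(z)$ in item~1 is left undetermined when $k$ is at most polynomial in $z$.

\subsection{Other related works}

Sampling by sensitivity is due to Langberg and Schulman~\cite{LS10} and Feldman and Langberg~\cite{FL11}. Varadarajan and Xiao~\cite{VX12a} bounded the total sensitivity by $O(2^{2z}k)$, which is the source of the factor $2^{2z}$ in~\cite{HV20}. Dimension-free sizes were first reached in~\cite{FSS13} for $k$-means and in~\cite{SW18} for $k$-median. Bansal et al.~\cite{BCPSS24} showed that plain sensitivity sampling attains the best bounds for $k$-means. A recent lower bound for fixed $z$ that allows arbitrary coreset locations is in~\cite{Cap26}.

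\section{Our notions of feasibility and growth rate}

The following function governs the intersection of two balls of squared radii $r$ and $p$ whose centers are at distance $1$:
\[
F(p,r):=\min_{0\le t\le1}\{(1-t)r+tp-t(1-t)\}.
\]

\begin{lemma}[\bf Intersections of two balls]\label{lm:lens}
The function $F$ is continuous and nondecreasing in both arguments. For $p>0$ and $r\ge0$:
\begin{enumerate}
\item[(a)] $F(p,r)\le\min\{p,r\}$. Also $2F(p,r)\le p+r-\frac12$, with equality only if $p=r$. If $|r-p|\le1$, then $2F(p,r)=p+r-\frac12-\frac12(r-p)^2$.
\item[(b)] $F(p,r)\ge0$ if and only if $\sqrt p+\sqrt r\ge1$.
\item[(c)] Let $p\le1$, $\eta\in[0,1]$ and $d(x,c)\ge1$. There is a point $o$ such that every $y$ with $d^2(y,x)\le r$ and $d^2(y,c)\le(1-\eta)p$ has $d^2(y,o)\le(1-\eta/4)F(p,r)$.
\item[(d)] If $0\le v\le F(p,r)$, then $v+\max\{0,1-\sqrt{r-v}\}^2\le p$.
\end{enumerate}
\end{lemma}

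\begin{proof}
The expression being minimized is a strictly convex quadratic in $t$ with vertex $(1+r-p)/2$. Evaluating it at $0$, $1$, $1/2$ and the vertex gives (a). For (b), divide by $t(1-t)$ and use $\inf_{0<t<1}\big(\frac rt+\frac p{1-t}\big)=(\sqrt p+\sqrt r)^2$.

For (c), the minimizer is $t=\min\{1,(1+r-p)/2\}$. Put $o=(1-t)x+tc$. Then
\[
d^2(y,o)=(1-t)d^2(y,x)+t\,d^2(y,c)-t(1-t)d^2(x,c)\le F(p,r)-\eta tp .
\]
If $t=1$ or $p\le1/2$, then $tp\ge p/4$. Otherwise $t\ge r/2$ and $p>1/2$, so $tp\ge r/4$. In both cases $tp\ge F(p,r)/4$ by (a).

For (d), put $u=\sqrt{r-v}$. The hypothesis says that $t(p-v)\ge(1-t)(t-u^2)$ for all $t\in[0,1]$. Divide by $t$ and take $t=\min\{1,u\}$, or let $t\to0$ if $u=0$.
\end{proof}

\begin{definition}[\bf Feasibility and the growth rate $\Lambda$]\label{def:lambda}
For $K,\lambda\ge1$ define
\begin{equation}\label{eq:rec}
p_l:=K^{2l}/\lambda^2,\qquad r_0:=2,\qquad r_{l+1}:=2F(p_l,r_l)\qquad(l\ge0).
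\end{equation}
We call $\lambda$ \emph{feasible} for $K$ if $r_l\ge0$ for all $l$. The largest feasible $\lambda$ is $\Lambda(K)$.
\end{definition}

Note that $r_1=2p_0$. By Lemma~\ref{lm:lens}(b), once $r_l\ge0$ and $p_l\ge1$, all later terms are nonnegative. So $\lambda=K$ is feasible. The same part shows that $r_2\ge0$ if and only if $\lambda\le K+\sqrt2$. As $F$ is monotone and continuous, the feasible values form an interval $[1,\Lambda(K)]$, and $\Lambda$ is nondecreasing. If $\lambda$ is infeasible and $r_{h+1}$ is the first negative term, then $h\ge1$ and $p_0,\dots,p_h<1$.

\begin{proposition}[\bf Properties of $\Lambda$]\label{prop:lambda}\
\begin{enumerate}
\item $\Lambda(1)=\sqrt2$ and $K\le\Lambda(K)\le K+\sqrt2$. The last bound is an equality for $K\ge1.8$.
\item $\Lambda(K)<2K$ for all $K\ge1$.
\item $\ln\Lambda(e^\xi)=\ln\sqrt2+(2^{1/3}\omega+o(1))\,\xi^{2/3}$ as $\xi\to0^+$.
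\item The function $\xi\mapsto\ln\Lambda(e^\xi)$ is uniformly continuous on $[0,\infty)$.
\end{enumerate}
\end{proposition}

The proof is in Section~\ref{sec:lambda}. Since $\Lambda(K)/K$ is continuous and tends to $1$, its maximum $\beta$ exists and satisfies $1+\sqrt2/1.8\le\beta<2$. In particular, $q\le\Gamma_z(q)\le\beta^zq$ for all $q\ge1$.

\section{Prior results on sensitivities and terminal embeddings}

Let $P$ be a weighted set with more than $k$ distinct points. The \emph{sensitivity} of $x\in P$ is
\[
\sen(x):=\sup_{C\in\calC}\frac{w(x)\,d^z(x,C)}{\cost_z(P,C)}.
\]
Given bounds $\sigma(x)\ge\sen(x)$, put $\calG=\sum_x\sigma(x)\ge1$ and $\pi(x)=\sigma(x)/\calG$. \emph{Importance sampling} draws $N$ independent points from $\pi$ and gives each draw $x$ the weight $w(x)/(N\pi(x))$. Repeated points are always merged. We use three known results.

\begin{theorem}[\bf Seeding~{\cite[Section 5]{AV07}}]\label{thm:seed}
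In time $O(ndk)$, $D^z$-sampling returns $k$ centers whose expected cost is $O(4^z\log(2k))$ times the optimum.
\end{theorem}

\begin{theorem}[\bf Crude sensitivities~\cite{VX12a}; see~{\cite[Claim 5.6]{HV20}}]\label{thm:crude}
Let $C^\star$ be an $\alpha$-approximate solution for $P$, and let $W(x)$ be the total weight of the cluster of $C^\star$ containing $x$. Then
\[
\sen(x)\le 2^{2z+1}\alpha\,w(x)\Big(\frac{d^z(x,C^\star)}{\cost_z(P,C^\star)}+\frac1{W(x)}\Big).
\]
These bounds sum to at most $2^{2z+1}\alpha(k+1)$.
\end{theorem}

\begin{theorem}[\bf Terminal embeddings~\cite{NN19}]\label{thm:terminal}
For a set $P\subset\R^d$ of $m$ points and $\eta\in(0,1)$, there is a map $g:\R^d\to\R^{d'}$ with $d'=O(\eta^{-2}\log(2m))$ such that $d(x,y)\le d(g(x),g(y))\le(1+\eta)d(x,y)$ for all $x\in P$ and $y\in\R^d$.
\end{theorem}

\section{Technical overview}

\paragraph{The total sensitivity controls the size.}
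Chaining over terminal embeddings, as introduced by Cohen-Addad, Larsen, Saulpic and Schwiegelshohn~\cite{CLSS22}, shows that $\tilde O(\calG k\eps^{-2})$ samples suffice. We reprove this to make sure that the overhead is polynomial in $z$. The new work lies in determining $\calG$ and in computing bounds that attain it.

\paragraph{The triangle inequality is not enough.}
In a general metric, take $\lfloor3^z\rfloor$ points at mutual distance $2$. For each of them, add a center at distance $3$ from it and at distance $1$ from the others. Every point then has sensitivity at least $1/2$, so no purely metric argument gives a base below $3$. The simplest Euclidean analogue has points $e_i/2$ and centers $-e_i/2$, and gives only the base $\sqrt2$. The same ratio occurs in high-dimensional extent problems~\cite{AS15}.

\paragraph{Shrinking balls.}
Suppose that there are $\lambda^z$ points of unit weight, and that each point $x$ has a center set $C_x$ with $d(x,C_x)=1$ and total cost $O(1)$. Put $K=k^{1/z}$. Suppose also that a ball of squared radius $r_l$ around some $x$ contains $\lambda^zk^{-l}$ points. Most of them must be within squared distance about $p_l$ of $C_x$, and one center $c$ serves a $1/k$ fraction of those. They lie in the intersection of a ball around $x$ and a ball around $c$, hence in a ball of squared radius $F(p_l,r_l)$.

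In Euclidean space, the mean squared distance between points of a ball is at most twice its squared radius. So some data point has about $\lambda^zk^{-l-1}$ points within squared distance $r_{l+1}$. If $\lambda>\Lambda(K)$, a squared radius eventually becomes negative, which is absurd. Since all the balls that we track are centered at data points, the argument becomes an algorithm that only counts neighbors.

Repeatedly shrinking a ball is a theme of~\cite{BC03} and of data-dependent hashing~\cite{AR15}. We pass from one insensitive point to bounds for all points by peeling, as Varadarajan and Xiao~\cite{VX12b} do for projective clustering.

\paragraph{Size lower bounds.}
Every step of this argument is essentially tight on a tree whose edges are mutually orthogonal and whose lengths are read off from~\eqref{eq:rec}. The tree has about $\Gamma_z(b)$ leaves, each of constant sensitivity. We replace each leaf by a small copy of the basis-vector instance of~\cite{CLSS22}, which multiplies the bound by about $k\eps^{-2}$. A projection argument handles coreset points outside the dataset.

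\begin{algorithm}[t]
\caption{Two-stage sampling with sharp sensitivity bounds}\label{alg}
\KwIn{A dataset $X\subset\R^d$, an integer $k\ge1$, a power $z\ge2$, and $\eps,\delta\in(0,1/2)$.}
\KwOut{A weighted subset of $X$.}
\tcc{First stage: crude sensitivities}
Let $C^\star$ be the best of $\lceil\log_2(4/\delta)\rceil$ runs of $D^z$-sampling, and set $P\leftarrow X$\;
Set $\ell\leftarrow\lceil\log_2(2|P|)\rceil$. Let $N$ be the sample size of Lemma~\ref{lm:sample} for the bounds of Theorem~\ref{thm:crude}, error $\eps/(20\ell^2)$ and failure probability $\delta/(4\ell^2)$\;
If $N\le|P|/2$, replace $P$ by such a sample and go back to line 2\;
\tcc{Second stage: sharp sensitivities}
If $|P|\le k$, output $P$. Otherwise compute the bounds $\sigma$ of Theorem~\ref{thm:second}\;
Output the sample of Lemma~\ref{lm:sample} for $\sigma$, error $\eps/2$ and failure probability $\delta/4$\;
\end{algorithm}

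\section{Our algorithm and main theorem}

Running times count arithmetic operations on reals, including powers.

\begin{theorem}[\bf Coresets with the optimal growth in $z$]\label{thm:main}
Let $X\subset\R^d$ have $n$ points, and let $k\ge1$, $z\ge2$ and $\eps,\delta\in(0,1/2)$. With probability at least $1-\delta$, Algorithm~\ref{alg} returns an $\eps$-coreset $S\subseteq X$ of size
\[
\tilde O\Big(\eps^{-2}\big(k+\log(1/\delta)\big)\,\Gamma_z(64kz^2)\Big).
\]
Its running time is $(ndk+dm_0^2)\cdot\poly\big(z,\log\frac{nk}{\eps\delta}\big)$, where $m_0=\min\{n,\ 2^{O(z)}k^2\eps^{-2}\}$.
\end{theorem}

\subsection{Proof of the main Theorem~\ref{thm:main}}

We state one theorem for each stage.

\begin{theorem}[\bf First stage]\label{thm:first}
The first stage runs in time $ndk\cdot\poly(z,\log\frac{nk}{\eps\delta})$ and ends with $|P|\le2^{O(z)}\tilde O(\eps^{-2}k(k+\log(1/\delta)))$. With probability at least $1-\delta/2$, the set $P$ is an $(\eps/10)$-coreset of $X$, and $C^\star$ is $\alpha$-approximate for $P$, for a known $\alpha=O(4^z\log(2k))$.
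\end{theorem}

\begin{theorem}[\bf Second stage]\label{thm:second}
Let $P$ be a weighted set of $m>k$ distinct points, given with an $\alpha$-approximate solution $C^\star$. In time $m^2d\cdot\poly(z,\log(\alpha m))$ one can compute bounds $\sigma(x)\ge\sen(x)$ with
\[
\sum_{x\in P}\sigma(x)=O\Big(\Gamma_z(64kz^2)\,\big(z\log z+\log(\alpha m)\big)\log m\Big).
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
After the first stage, $m=|P|$ satisfies $\log(\alpha m)=\tilde O(1)$. Theorem~\ref{thm:second} therefore gives $\calG=\tilde O(\Gamma_z(64kz^2))$, and $\log\calG=\tilde O(1)$ because $\Gamma_z(q)\le2^zq$. Lemma~\ref{lm:sample} below gives the stated size. The error is within $(1\pm\eps/10)(1\pm\eps/2)\subseteq1\pm\eps$, and the failure probability is at most $3\delta/4$. Adding the two running times finishes the proof.
\end{proof}

\subsection{Analyzing the first stage of Algorithm~\ref{alg}}

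\begin{lemma}[\bf Sampling with polynomial overhead in $z$]\label{lm:sample}
Let $P$ have $m$ points, let the bounds $\sigma\ge\sen$ have sum $\calG$, and put $L=\log(2m\calG/\eps)$. For a large enough absolute constant $c_0$, importance sampling with
\[
N=\big\lceil c_0\,\calG\eps^{-2}L^2\big(kz^2L^2+\log(1/\delta)\big)\big\rceil
\]
draws gives an $\eps$-coreset of $P$ with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
For $C\in\calC$ with $Z=\cost_z(P,C)$, put $f_C(x)=w(x)d^z(x,C)/(\pi(x)Z)$. Then $0\le f_C\le\calG$ and $\E_\pi f_C=1$. It suffices to show that every $f_C$ has empirical mean $1\pm O(\eps)$, and then to rescale $\eps$.

\emph{Classes.} Fix $\eta\in[\eps/2,1]$. Apply Theorem~\ref{thm:terminal} with error $\eta/(2z)$, so that $d'=O(z^2\eta^{-2}L)$. For $c\in C$ put $\tilde f_c(x)=w(x)d^z(g(x),g(c))/(\pi(x)Z)$, and let $\tilde f_C=\min_{c\in C}\tilde f_c$. Then $f_C\le\tilde f_C\le(1+\eta)f_C\le2\calG$.

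Consider the thresholds $t=\eta(1+\eta)^i$, $i\ge0$, up to the first one that exceeds $2\calG$. For a point $x$ and a threshold $t$, the condition $\tilde f_c(x)\ge t$ is a linear inequality in $(g(c),\|g(c)\|^2,Z^{2/z})\in\R^{d'+2}$. There are $M=O(mL/\eta)$ such inequalities, so they have at most $(M+1)^{d'+2}$ joint outcomes. Classify center sets by the outcomes of all their centers. This gives $\exp(O(kz^2L^2\eta^{-2}))$ classes.

If $C$ and $C'$ share a class, then $\tilde f_C(x)$ and $\tilde f_{C'}(x)$ reach the same thresholds. Hence $f_C\le\max\{\eta,(1+\eta)^2f_{C'}\}$, and by symmetry
\begin{equation}\label{eq:class}
|f_C-f_{C'}|\le3\eta\,(1+\min\{f_C,f_{C'}\})\quad\text{on }P.
\end{equation}

\emph{Chaining.} Let $J=\lceil\log_2(1/\eps)\rceil$. For $0\le j\le J$, fix a representative of every class at $\eta=2^{-j}$. For $f=f_C$, let $f_j$ be the function of its representative, and let $f_{-1}=0$. By~\eqref{eq:class}, $|f_j-f_{j-1}|\le9\cdot2^{-j}(1+f)$. This difference thus has supremum $O(2^{-j}\calG)$ and second moment $O(4^{-j}\calG)$.

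Let $H$ be a large constant times $kz^2L^2+\log(1/\delta)$. At most $e^{4^jH/2}$ differences occur at level $j$. By Bernstein's inequality, except with probability $2e^{-4^jH}$, the empirical mean of a given difference deviates from its expectation by
\[
O(2^{-j})\Big(\sqrt{4^j\calG H/N}+4^j\calG H/N\Big)=O\big(\eps/(J+1)\big).
\]
Here we used $N\ge\calG H(J+1)^2\eps^{-2}$ and $2^j\le2/\eps$. With probability at least $1-\delta$ this holds for all differences at all levels. Then every $f_J$ has empirical mean $1\pm O(\eps)$. Since $|f-f_J|\le3\eps(1+f_J)$, so does every $f$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:first}]
This is the iterative size reduction of~\cite{BJKW21}. By Theorem~\ref{thm:seed} and Markov's inequality, $C^\star$ is $(\alpha/2)$-approximate for $X$ except with probability $\delta/4$. Each round at least halves $|P|$. The values of $\ell$ in different rounds are therefore distinct integers, all at least $2$, and $\sum\ell^{-2}\le1$.

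As long as no round fails, the accumulated error is at most $\eps/10$. So $C^\star$ remains $\alpha$-approximate and Theorem~\ref{thm:crude} applies in the next round. The failure probabilities of the rounds sum to at most $\delta/4$. At termination,
\[
|P|<2N\le2^{O(z)}\eps^{-2}k\big(k+\log(1/\delta)\big)\polylog(|P|k/\eps),
\]
which implies the size bound. The time bound holds because the sizes decrease geometrically.
\end{proof}

\subsection{Analyzing the second stage of Algorithm~\ref{alg}}

In the rest of this section, $q=64kz^2$ and $\Gamma=\Gamma_z(q)$. The main technical lemma finds a point from which the centers cannot stay away cheaply.

\begin{lemma}[\bf Finding an insensitive point]\label{lm:peel}
Let $Y$ be a set of $N$ points, each with a scale $D_y>0$ such that $D_y^z$ is an integer power of two. One can find $x\in Y$ such that every $C\in\calC$ with $d(x,C)\ge D_x$ satisfies
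\begin{equation}\label{eq:peel}
\sum_{y\in Y}\big(d(y,C)/D_y\big)^z\ \ge\ N/(8\Gamma).
\end{equation}
Given the pairwise distances, repeatedly finding and deleting such a point until no point remains takes time $N^2\poly(z,\log(2k))$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:second}]
Round the weights up to powers of two. This changes $\alpha$ and the sensitivities by factors of at most $2$, so it suffices to treat the rounded instance. Put $\Delta=\cost_z(P,C^\star)>0$. Fix $x$ and $C$, and put $t=w(x)d^z(x,C)$. We bound the ratio $t/\cost_z(P,C)$ in three cases.

\emph{Case 1: $t\le\Delta/(\alpha m)$.} Since $\cost_z(P,C)\ge\Delta/\alpha$, the ratio is at most $1/m$.

\emph{Case 2: $t\ge(4z)^z\Delta$.} Let $\mathrm{rk}(x)$ count the points $y$ in the $C^\star$-cluster of $x$ with $w(y)\ge w(x)$, including $x$. Each is within distance $(\Delta/w(x))^{1/z}\le d(x,C)/(4z)$ of the center of that cluster. Hence $d(y,C)\ge(1-\frac1{2z})d(x,C)$, and $y$ pays at least $t/2$. The ratio is at most $2/\mathrm{rk}(x)$. These bounds sum over $x$ to $O(k\log m)$.

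\emph{Case 3: otherwise.} Then $T\le t<2T$ for one of $O(z\log z+\log(\alpha m))$ powers of two $T$, from a list that does not depend on $x$ or $C$. For each such $T$, put $D_y=(T/w(y))^{1/z}$ and delete the points of $P$ one at a time using Lemma~\ref{lm:peel}. Let $N_T(x)$ be the number of points present when $x$ is chosen. Since $t\ge T$ means $d(x,C)\ge D_x$, inequality~\eqref{eq:peel} gives $\cost_z(P,C)\ge TN_T(x)/(8\Gamma)$. The ratio is at most $16\Gamma/N_T(x)$. For each $T$, these bounds sum over $x$ to $O(\Gamma\log m)$.

Let $\sigma(x)$ be the maximum of all these bounds. Since $\Gamma\ge k$, the sum is as claimed.
\end{proof}

\subsection{Proof of the main technical Lemma~\ref{lm:peel}}

\begin{proof}
Put $K=q^{1/z}$, and let $\lambda^z$ be the least power of two that exceeds $\Gamma$. Then $\lambda$ is infeasible, $\lambda>\sqrt2$ and $\lambda^z\le2\Gamma$. Let $r_{h+1}$ be the first negative term of~\eqref{eq:rec}. Recall that $h\ge1$ and $p_0,\dots,p_h<1$.

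\paragraph{Choosing the point.}
Call $x$ \emph{shielded} if at least $N/(4k)$ points $y\in Y$ have $D_y\le D_x/10$ and $d(x,y)\le0.8D_x$. If $d(x,C)\ge D_x$, each such $y$ has $d(y,C)\ge0.2D_x\ge D_y$. A shielded point therefore satisfies~\eqref{eq:peel}, and we return it if there is one. From now on, assume that there is none.

For $1\le l\le h$, call $x$ \emph{$l$-dense} if the set
\[
Z_l(x):=\{y\in Y:\ D_y=D_x,\ d^2(x,y)\le r_lD_x^2\}
\]
has at least $Nq^{-l}$ points. Every point is $0$-dense, with $Z_0(x):=Y$. Let $l\le h$ be the largest level that has a dense point. We return an $l$-dense point $x$, and we write $Z=Z_l(x)$.

\paragraph{A cheap center set yields a smaller ball.}
Suppose that $d(x,C)\ge D_x$ and that~\eqref{eq:peel} fails. We have $p_l^{z/2}=q^l\lambda^{-z}$ and $(1-1/z)^{z/2}\ge1/2$, so
\[
\sum_{y\in Z}\big(d(y,C)/D_y\big)^z<\frac N{4\lambda^z}\le\frac{|Z|}2\big((1-1/z)p_l\big)^{z/2}.
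\]
By Markov's inequality and the pigeonhole principle, there are a center $c\in C$ and a set $Z'\subseteq Z$ with $|Z'|\ge|Z|/(2k)$ such that
\begin{equation}\label{eq:served}
d^2(y,c)\le(1-1/z)\,p_lD_y^2\qquad\text{for all }y\in Z'.
\end{equation}
We claim that there are a point $o$ and a set $Z''\subseteq Z'$ of at least $|Z|/(16kz)$ points, all of the same scale $D$, such that
\begin{equation}\label{eq:ball}
d^2(y,o)\le\Big(1-\frac1{4z}\Big)\frac{r_{l+1}}2D^2\qquad\text{for all }y\in Z''.
\end{equation}
If $l\ge1$, take $Z''=Z'$ and apply Lemma~\ref{lm:lens}(c) with $\eta=1/z$, measuring lengths in units of $D_x$.

If $l=0$, let $x'\in Z'$ have the largest scale. By~\eqref{eq:served}, every $y\in Z'$ with $D_y\le D_{x'}/10$ is within distance $1.1D_{x'}/\lambda\le0.8D_{x'}$ of $x'$. There are fewer than $N/(4k)$ such points, because $x'$ is not shielded. So at least $N/(4k)$ points of $Z'$ have scales in $(D_{x'}/10,D_{x'}]$. This interval contains at most $z\log_210+1\le4z$ possible scales. Let $Z''$ consist of the points with the most frequent one, and take $o=c$. As $r_1=2p_0$, inequality~\eqref{eq:served} implies~\eqref{eq:ball}. This proves the claim.

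\paragraph{The contradiction.}
The set $Z''$ is nonempty, so~\eqref{eq:ball} forces $r_{l+1}\ge0$, that is, $l<h$. For independent uniform $y,y'\in Z''$,
\[
\E\,d^2(y,y')=2\,\E\|y-o\|^2-2\|\E y-o\|^2\le\Big(1-\frac1{4z}\Big)r_{l+1}D^2 .
\]
Hence $d^2(y,y')\le r_{l+1}D^2$ with probability at least $1/(4z)$. This follows from Markov's inequality if $r_{l+1}>0$, and is immediate if $r_{l+1}=0$. Some $y\in Z''$ therefore has
\[
|Z_{l+1}(y)|\ge|Z''|/(4z)\ge|Z|/q\ge Nq^{-l-1}.
\]
This point is $(l+1)$-dense, contrary to the choice of $l$.

\paragraph{Running time.}
We find $\lambda$ by testing $\lambda^z=1,2,4,\dots$ for feasibility. A test ends as soon as $r_l<0$ or $p_l\ge1$. Since $q^h<\lambda^z\le2^{z+1}q$, we have $h=O(z)$. For every remaining point we maintain the $h$ numbers $|Z_l(x)|$ and the count that defines shielding. Choosing a point, and updating the counters after its deletion, take time $O(Nz)$.
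\end{proof}

\section{Size lower bounds}

Let $z,k,\eps,b$ be as in Theorem~\ref{thm:lower}. Put $K=b^{1/z}$, $\lambda=\Lambda(K)$ and $\tau=1/(\lambda\sqrt z)$. By Proposition~\ref{prop:lambda}, $\sqrt2\le\lambda\le2K\le2\sqrt z$. We first build many points, each of which can be made to pay a constant share of the cost.

\begin{lemma}[\bf An orthogonal tree]\label{lm:tree}
There is a family of $N=\lceil\lambda^z/(3z)\rceil$ points in the unit ball of a Euclidean space $E_0$, called leaves, with the following property. Every leaf $x$ has a set $C_x\subset E_0$ of at most $k/2$ centers such that $d(x,C_x)=1$ and, summing over the other leaves,
\begin{equation}\label{eq:tree}
\sum_{y\ne x}\big(d^2(y,C_x)+\tau^2\big)^{z/2}\le\sqrt e .
\end{equation}
\end{lemma}

\begin{proof}
If $b=1$, then $\lambda=\sqrt2$. Take the leaves $e_i/2$ and $C_x=\{-x\}$. Each term of~\eqref{eq:tree} equals $\lambda^{-z}(1+1/z)^{z/2}$, and the claim follows.

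Let $b\ge2$. The sequence~\eqref{eq:rec} is nonnegative, since $\lambda$ is feasible. Let $h\ge1$ be the first index with $r_{h+1}\ge r_h$. We check that $h\le2z$. For $l\ge z+1$ we have $K^l\ge2K\ge\lambda$, so $p_l\ge1$. If also $r_l\le r_1\le1$, then $r_{l+1}\ge2F(1,r_l)=2r_l-r_l^2/2\ge r_l$. Thus $h\le z+2\le2z$. Put $v_l=r_l/2$, so that $1=v_0>v_1>\dots>v_h\ge0$.

\emph{The tree.} The root has level $0$ and holds $N$ leaves. A node of level $l<h$ divides its leaves as evenly as possible among $b$ children, and empty children are dropped. The children of a node of level $h$ are its leaves. Place the root at the origin and give every edge its own coordinate direction. An edge going down from level $l<h$ has length $\sqrt{v_l-v_{l+1}}$, and an edge going down from level $h$ has length $\sqrt{v_h}$. Each leaf is then at squared distance $v_l$ from its ancestor of level $l$.

\emph{The centers.} Fix a leaf $x$. Mark its ancestor of level $h$. For each $l<h$, also mark those children of its level-$l$ ancestor that are not ancestors of $x$. For each marked node $u$, put a center $c_u$ on the ray from $x$ through $u$, at distance $\max\{1,d(x,u)\}$ from $x$. If $u$ and $x$ coincide in space, use any ray in $E_0$. There are at most $h(b-1)+1\le2zb\le k/2$ centers. All are at distance at least $1$ from $x$, and the center of the level-$h$ ancestor is at distance exactly $1$.

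\emph{The cost.} Let $y$ be another leaf, and let its lowest common ancestor with $x$ have level $l$. Let $u$ be the marked ancestor of $y$. Put $v=v_{l+1}$ if $l<h$, and $v=v_h$ if $l=h$. In both cases
\[
v\le F(p_l,r_l),\qquad d^2(y,u)=v,\qquad d^2(x,u)=r_l-v,\qquad y-u\perp c_u-u .
\]
Lemma~\ref{lm:lens}(d) gives $d^2(y,c_u)\le p_l$. There are at most $\lceil N/b^l\rceil-1\le(N-1)b^{-l}$ such leaves $y$. Since $\tau^2\le p_l/z$ and $p_l^{z/2}=b^l\lambda^{-z}$, the sum in~\eqref{eq:tree} is at most $\sqrt e\,(h+1)(N-1)\lambda^{-z}\le\sqrt e$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put
\[
k'=\lceil k/2\rceil,\quad B=\Big\lfloor\Big(\frac{z\tau}{400\eps}\Big)^2\Big\rfloor,\quad M=k'B,\quad \gamma=\frac{z\tau}{\sqrt B},\quad\theta=\frac\tau{320}.
\]
Since $z\tau\ge1/2$ and $\eps\le1/800$, we have $B\ge1$ and $400\eps\le\gamma\le400\sqrt2\,\eps<1$.

\emph{The dataset.} Give each leaf $x$ its own space $E_x$, orthogonal to $E_0$ and to the others, with orthonormal basis $e^x_{ji}$ for $j\le k'$ and $i\le B$. Let $X$ consist of the $2NM$ points $x\pm\tau e^x_{ji}$. Add $|X|$ unused coordinates to the ambient space.

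Suppose that $S$ is an $\eps$-coreset with $|S|\le NM\theta^2/16$. We derive a contradiction. This proves the theorem, because $NM\theta^2=\Omega(z^{-1}\lambda^z\cdot k\eps^{-2}z^2\tau^4)$ and $z^2\tau^4=\lambda^{-4}$.

\emph{A poorly represented leaf.} Call $s\in S$ \emph{heavy} at $x$ if its projection to $E_x$ has norm greater than $\theta\|s\|$. A point is heavy at no more than $\theta^{-2}$ leaves. So we can fix a leaf $x$ with at most $M/16$ heavy points. Write $e_{ji}=e^x_{ji}$. Let $\Pi$ be the orthogonal projection onto the subspace of $E_x$ that is orthogonal to the heavy points. Its codimension in $E_x$ is at most $M/16$. Since $|S|<|X|$, there is a unit vector $f$ in the unused coordinates that is orthogonal to all of $S$.

\emph{Two queries.} Take independent uniform signs $\chi_{ji}$ and put
\[
g_j=B^{-1/2}\sum_i\chi_{ji}e_{ji},\qquad u_j=\Pi g_j,\qquad c_j=x+u_j+\sqrt{1-\|u_j\|^2}\,f .
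\]
Let $C=C_x\cup\{x+f\}$ and $C'=C_x\cup\{c_1,\dots,c_{k'}\}$. Both have at most $k$ centers. For every $s\in X\cup S$,
\begin{equation}\label{eq:queries}
d^2(s,x+f)=1+d^2(s,x),\qquad d^2(s,c_j)=1+d^2(s,x)-2\langle s,u_j\rangle .
\end{equation}

\emph{The cost of $X$ drops.} By Lemma~\ref{lm:tree}, $\cost_z(X,C)\le2M\cdot2\sqrt e\le7M$. By~\eqref{eq:queries}, points attached to other leaves pay the same for $C$ and $C'$. A point attached to $x$ has squared distance exactly $1+\tau^2$ to $C$. Its squared distance to $C'$ is no larger, because $d(x,C_x)=1$.

Call $(j,i)$ good if $|\langle e_{ji},u_j\rangle|\ge1/(2\sqrt B)$. The number of pairs that are not good is at most $4B\sum_j\|g_j-u_j\|^2$. The expectation of this quantity is four times the codimension above, hence at most $M/4$. For a good pair, one of the points $x\pm\tau e_{ji}$ has squared distance at most $1+\tau^2-\tau/\sqrt B\le(1+\tau^2)(1-\gamma/(2z))$ to $c_j$. Its cost falls by at least $1-e^{-\gamma/4}\ge\gamma/8$. Therefore
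\begin{equation}\label{eq:dropX}
\E\,\cost_z(X,C')\le\cost_z(X,C)-\frac{3M}4\cdot\frac\gamma8\le\Big(1-\frac\gamma{80}\Big)\cost_z(X,C).
\end{equation}

\emph{The cost of $S$ drops less.} For $s\in S$ put $t_s=2\max_j|\langle s,u_j\rangle|/(1+d^2(s,x))$. Then $t_s\le1$, because $|\langle s,u_j\rangle|=|\langle s-x,u_j\rangle|\le d(s,x)$. By~\eqref{eq:queries} and Bernoulli's inequality,
\[
d^z(s,C')\ge(1-t_s)^{z/2}d^z(s,C)\ge(1-zt_s/2)\,d^z(s,C).
\]
We have $\|\Pi s\|\le\theta\|s\|$ for every $s\in S$, since $\Pi s=0$ when $s$ is heavy. Hence
\[
\E\max_j|\langle s,u_j\rangle|\le\Big(\sum_j\E\langle\Pi s,g_j\rangle^2\Big)^{1/2}=\frac{\|\Pi s\|}{\sqrt B}\le\frac{\theta\|s\|}{\sqrt B}.
\]
Also $\|s\|\le1+d(s,x)\le2(1+d^2(s,x))$. So $\E[zt_s/2]\le2z\theta/\sqrt B=\gamma/160$. As the weights are nonnegative,
\begin{equation}\label{eq:dropS}
\E\,\cost_z(S,C')\ge\Big(1-\frac\gamma{160}\Big)\cost_z(S,C).
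\end{equation}

The coreset property, together with~\eqref{eq:dropX} and~\eqref{eq:dropS}, gives $(1-\eps)(1-\gamma/160)\le(1+\eps)(1-\gamma/80)$. This implies $\gamma\le320\eps$, whereas $\gamma\ge400\eps$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:size}]
Put $q=64kz^2$ and $b=\max\{1,\lfloor k/(4z)\rfloor\}$. Since $\log k\le z\log z$, Theorems~\ref{thm:main} and~\ref{thm:lower} give
\[
\Gamma_z(b)/\poly(z)\ \le\ \eps^2s^*/k\ \le\ \Gamma_z(q)\,\poly(z)\,\polylog(1/\eps).
\]
Both $\ln b$ and $\ln q$ equal $\ln k+O(\ln z)$. The first claim follows from part~4 of Proposition~\ref{prop:lambda}. Items~1 and~2 follow from part~3; in item~2, both $\ln k$ and $\ln z$ are $o(z^{1/3}\ln^{2/3}k)$. For item~3, use $\Gamma_z(k)\le\beta^zk$ in one direction. In the other, take $k=\lceil K^z\rceil$ for a maximizer $K>1$ of $\Lambda(K)/K$.
\end{proof}

\section{Proof of Proposition~\ref{prop:lambda}}\label{sec:lambda}

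\paragraph{Part 1.}
The bounds $K\le\Lambda(K)\le K+\sqrt2$ were shown after Definition~\ref{def:lambda}. If $K\ge1.8$ and $\lambda=K+\sqrt2$, then $r_2\ge0$ and $p_2\ge1$, so $\lambda$ is feasible. Now let $K=1$. For $\lambda=\sqrt2$, the identity $2F(\frac12,\frac12)=\frac12$ and monotonicity give $r_l\ge\frac12$ for all $l$. For $\lambda>\sqrt2$, Lemma~\ref{lm:lens}(a) gives $r_{l+1}\le r_l-(\frac12-\lambda^{-2})$, so some term is negative.

\paragraph{Part 2.}
Suppose that $\lambda=2K$ is feasible, and put $u=K^2$. Then $r_1=\frac1{2u}$, $p_1=\frac14$ and $p_2=\frac u4$. By Lemma~\ref{lm:lens}(a),
\[
0\le r_2\le\frac1{2u}-\frac14,\qquad 0\le r_3\le r_2+\frac u4-\frac12\le\frac{(u-1)(u-2)}{4u}.
\]
The first chain gives $u\le2$. The second then forces equality in both uses of the lemma, so $r_1=p_1$ and $r_2=p_2$. But $r_1=p_1$ means $u=2$, and then $r_2=0\ne p_2$.

\paragraph{Part 3.}
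Near $K=1$ the recursion passes slowly through a fold. The appearance of the Airy function in such problems is classical~\cite{Hab79}. We give a direct proof for our recursion, using the Pr\"ufer angle.

Fix $a>0$ with $a\ne\omega$, and put $K=e^{2\theta^3}$ and $\lambda=\sqrt2\,e^{2a\theta^2}$. For $\xi=2\theta^3$ we have $2a\theta^2=2^{1/3}a\,\xi^{2/3}$. So it suffices to show that, for small $\theta>0$, this $\lambda$ is feasible if $a<\omega$ and infeasible if $a>\omega$.

Fix $T>0$, to be chosen in terms of $a$. In this part, constants may depend on $a$ and $T$. Put
\[
y_l=(r_l-p_l)/2,\qquad g_l=p_l-p_{l+1}/2-1/4=(1-K^2/2)\,p_l-1/4 .
\]
For $l\le T/\theta+1$ we have $p_l=\frac12+O(\theta^2)$ and $g_l=\theta^2(\theta l-a)+O(\theta^3)$. Also $y_1=\frac14+g_0$. Call $l$ \emph{live} if $1\le l\le T/\theta$ and $r_1,\dots,r_l\ge0$. By induction and Lemma~\ref{lm:lens}(a), every live $l$ satisfies
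\begin{equation}\label{eq:riccati}
|y_l|\le1/3\qquad\text{and}\qquad y_{l+1}=y_l-y_l^2+g_l .
\end{equation}
Indeed, $y_l\ge-p_l/2$ because $r_l\ge0$, and the previous step gives $y_l\le\frac14+O(\theta^2)$. Summing~\eqref{eq:riccati} over the live indices shows that $\sum y_l^2=O(1)$. By Cauchy--Schwarz, $\sum|y_l|=O(\theta^{-1/2})$.

Define $\phi_l\in(0,\pi)$ by $\cot\phi_l=y_l/\theta$, so that $\phi_1=O(\theta)$. Let $l$ be live. For $y$ between $y_l$ and $y_{l+1}$, the quantity $\sqrt{\theta^2+y^2}$ is within a factor $1\pm(|y_l|+O(\theta))$ of $\sqrt{\theta^2+y_l^2}$. Hence
\[
\phi_{l+1}-\phi_l=\int_{y_{l+1}}^{y_l}\frac{\theta\,dy}{\theta^2+y^2}
=\theta\big(\cos^2\phi_l-(\theta l-a)\sin^2\phi_l\big)+O(\theta|y_l|+\theta^2).
\]
The error terms sum to $O(\sqrt\theta)$. Apart from them, this is Euler's method with step $\theta$ for
\[
\phi'=\cos^2\phi-(t-a)\sin^2\phi,\qquad\phi(0)=0 .
\]
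The right side is Lipschitz for bounded $t$. The discrete Gr\"onwall inequality therefore gives
\begin{equation}\label{eq:euler}
\phi_l=\phi(\theta l)+O(\sqrt\theta)\qquad\text{whenever $l$ or $l-1$ is live.}
\end{equation}

Let $\psi$ solve $\psi''=(t-a)\psi$ with $\psi(0)=0$ and $\psi'(0)=1$. Then $(\psi,\psi')$ is a positive multiple of $(\sin\phi,\cos\phi)$. The function $A(t)=\mathrm{Ai}(t-a)$ solves the same equation, is positive for $t>a-\omega$, and satisfies $A(t),A'(t)\to0$ as $t\to\infty$. The Wronskian $W=\psi'A-\psi A'$ is constant, and $(\psi/A)'=W/A^2$.

\emph{Case $a>\omega$.} Suppose that $\psi>0$ on $(0,\infty)$. At $t=a-\omega$ we have $A=0<A'$, so $W<0$. Then $(\psi/A)'\to-\infty$, which contradicts positivity. So $\psi$ has a positive zero. At the first one, $\phi=\pi$ and $\phi'=1$. Choose $T$ with $\phi(T)>\pi$. Since $\phi_l<\pi$ always, \eqref{eq:euler} shows that $\lfloor T/\theta\rfloor$ is not live for small $\theta$. Thus $\lambda$ is infeasible.

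\emph{Case $a<\omega$.} Now $W=A(0)>0$, so $\psi/A$ increases from $0$. Hence $0<\phi<\pi$ on $(0,\infty)$. There is $T>a$ with $\psi'(T)>0$: otherwise $\psi$ would be bounded and $W\le\psi|A'|\to0$. For this $T$ we have $\phi(T)<\pi/2$.

A first negative $r_l$ with $l\le T/\theta$ would have $y_l<-1/5$ and $\phi_l=\pi-O(\theta)$, contrary to~\eqref{eq:euler}. So $l=\lfloor T/\theta\rfloor$ is live. For small $\theta$, \eqref{eq:euler} gives $y_l>0$, that is, $r_l>p_l$. Moreover $g_j\ge g_l>0$ for all $j\ge l$. For these $j$, the inequality $r_j\ge p_j$ implies
\[
r_{j+1}\ge2F(p_j,p_j)=2p_j-\tfrac12=p_{j+1}+2g_j\ge p_{j+1}.
\]
All later terms are therefore positive, and $\lambda$ is feasible.

\paragraph{Part 4.}
Let $\lambda$ be infeasible for $K$, with first negative term $r_{h+1}$, and let $c\ge1$. Passing to $(K^c,\lambda^c)$ replaces $p_l$ by $p_l^c\le p_l$ for $l\le h$. So $\lambda^c$ is infeasible for $K^c$, and $\Lambda(K^c)\le\Lambda(K)^c$. For $\varphi(\xi)=\ln\Lambda(e^\xi)$ and $\xi,t>0$, this and part~2 give
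\[
0\le\varphi(\xi+t)-\varphi(\xi)\le t\,\varphi(\xi)/\xi\le t\,(1+1/\xi).
\]
Thus $\varphi$ is Lipschitz on every interval $[\xi_0,\infty)$ with $\xi_0>0$. It is continuous at $0$ by part~3, and hence uniformly continuous. \qed

\end{document}
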